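\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pre}{b^{\mathrm{pre}}}
\newcommand{\wh}{\widehat}

\title{Efficient Causal Inference by Recycling Diffusion-Generated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal effect can be estimated by fine-tuning a conditional diffusion model and averaging the counterfactual outcomes that it generates. Existing guarantees for this estimator inherit the slow nonparametric rate of generation and supply no confidence intervals. We prove that, under norm-penalized denoising over a correctly specified and possibly infinite-dimensional class, the uncorrected estimator is root-$n$ asymptotically normal. Its asymptotic variance never exceeds that of the doubly robust estimator. A single fit need not be efficient. When it is not, discarding the real outcomes and retraining the model on a large sample of its own output lowers the variance at every round, and the variances converge to the semiparametric efficiency bound. An exact formula quantifies both this gain and the opposing effect known as model collapse. Two synthetic replications of the procedure suffice for an asymptotically exact confidence interval, with no propensity score or influence function to estimate. Finally, among all continuous loss weights and sampler noise levels, only the likelihood weight paired with the standard stochastic sampler is safe. Under every other pairing, a correctly specified model can inflate the variance geometrically.
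\end{abstract}

\noindent\textbf{Keywords:} causal effect estimation, diffusion models, confidence intervals, semiparametric efficiency, model collapse

\section{Introduction}

Generative models offer a direct route to a causal effect: fit a model, simulate outcomes under each treatment, and compare the averages. One fit answers many causal questions, needs no propensity score, and can start from a network trained on related studies. \citet{chen2025} develop this approach with conditional diffusion models, under the name Augmented Causal Effect Estimation (ACEE). They bound its error by the rate for learning a conditional density, which is slower than $n^{-1/2}$ at every level of smoothness, and they leave confidence intervals as an open problem. Behind that problem lies a more basic one. Can an average over generated data be as precise as the best estimator computed from the real data?

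Nonparametric theory for diffusion models mainly bounds the distance between the generated and the true distributions \citep{oko2023,fu2024}. Such bounds give no limit law for an average. Methods for inference therefore add an ingredient, such as a correction targeted at the estimand \citep{decruyenaere2024}, a collection of exchangeable tasks for calibration \citep{tan2026}, or an inference sample much smaller than the training sample \citep{chen2026}. Others add a causal penalty to the training loss \citep{tao2026}. Plug-in inference is classical for sieve and penalized likelihood \citep{shen1997,mammen1997,vdl2023}, and \citet{chewi2025} prove that denoising is efficient over the exact scores of a finite-dimensional parametric family. A score network is different. Its outputs at different noise levels need not be the scores of any one distribution, and the distribution that it generates need not belong to the model that was fitted.

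Training on generated data is usually studied as a source of harm. Errors accumulate over generations \citep{shumailov2024}, and retaining real data limits the damage \citep{bertrand2024,dey2024}. For maximum likelihood there is nothing to gain, since refitting on unlimited synthetic data returns the same estimate. In kernel regression, self-distillation is known to amplify the explicit regularization \citep{mobahi2020}.

This paper shows that diffusion models can gain from their own output even when the penalty is asymptotically negligible. We start from the known interpretation of denoising as likelihood maximization for the entire diffusion path \citep{follmer1985,song2021}. We deduce that one round of training and sampling acts on influence functions as a self-adjoint contraction, built from two orthogonal projections. Repeating the round performs alternating projections, a classical device for computing efficient influence functions \citep{bickel1993}. Alternating projections of path measures have also been used to compute Schr\"odinger bridges \citep{shi2023}.

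Our contributions are the following.
\begin{itemize}
\item Inference: We prove a central limit theorem for causal effects simulated from a diffusion model, and construct confidence intervals from synthetic replicates. To our knowledge, this is the first such theorem for an infinite-dimensional score class. It covers wide neural networks in any fixed dimension and mediators arranged in a directed acyclic graph (DAG). Overlap is needed only for the features that the network uses.
\item Efficiency: We find the exact asymptotic variance after any number of rounds of retraining. With abundant synthetic data, it starts at or below the doubly robust variance and decreases to the efficiency bound determined by the architecture.
\item Necessity: We show that this variance ordering fails for every other choice of loss weight and sampler noise level, including the deterministic probability-flow sampler.
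\end{itemize}

Section~\ref{sec:method} describes the estimator and the interval. Section~\ref{sec:theory} states the theory, Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\section{Causal Effect Estimation from Generated Data}\label{sec:method}

\subsection{Treatment Effects and Total Effects}

We observe $n$ independent copies of a random vector $O=(W,Y)\sim P$. The design $W=(X,D)$, with law $\nu$, contains the covariates and the treatment. The vector $Y=(Y_1,\dots,Y_p)$ lists the real-valued post-treatment variables in a causal order, and $Y_p$ is the outcome. Put $Z_j=(W,Y_1,\dots,Y_{j-1})$, so that $Z_{p+1}=O$. Let $P(\cdot\mid x,d)$ be the law of the potential outcomes $Y(d)$ given $X=x$. We assume that it is also the conditional law of $Y$ given $W=(x,d)$.

Thus $X$ is taken to include whatever proxies are needed to remove confounding. The conditional randomness and proxy sufficiency conditions of \citet{chen2025} cannot replace this requirement by themselves. For any observed law with $p=1$ and any number $e$, the choices $H=(X,Y-eD)$ and $Y(d)=Y+e(d-D)$ give effect $e$. They satisfy both conditions, because $Y(d)$ is a function of $H$ and $Y-\E[Y\mid H]=e(D-\E[D\mid H])$.

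Let $\mu(w)=\E[Y_p\mid W=w]$. Given two known maps $T_0,T_1$ of the design space, the target is
\[
\tau=\E\,\Delta(W),\qquad \Delta(w)=\mu(T_1w)-\mu(T_0w).
\]
The choice $T_d(X,D)=(X,d)$ gives the average treatment effect (ATE). Setting a continuous treatment to two values gives a total effect, and constant maps give the individual treatment effect (ITE) at a covariate value. Write $\nu^d$ for the law of $T_dW$, and $Rg=\int g\,dR$ for any measure $R$.

\subsection{Generation and Fine-Tuning}

A \emph{drift} is a collection $b=(b_1,\dots,b_p)$ of measurable functions $b_j(t,y,z)$. Given $W$ and a bounded drift, the generator produces $Y_1,\dots,Y_p$ in turn by solving
\begin{equation}\label{eq:sampler}
dU_j(t)=b_j(t,U_j(t),Z_j)\,dt+dB_j(t),\qquad U_j(0)=0,\qquad Y_j=U_j(1),
\end{equation}
with independent Brownian motions $B_j$. For training, each observation is corrupted by independent standard Brownian bridges $\beta_j$:
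\begin{equation}\label{eq:bridge}
U_j(t)=tY_j+\beta_j(t),\qquad V_j(t)=\frac{Y_j-U_j(t)}{1-t}.
\end{equation}
With drifts evaluated at $(t,U_j(t),Z_j)$, the denoising loss is
\begin{equation}\label{eq:loss}
\ell(b)=\sum_{j=1}^p\int_0^1\E\bigl[\tfrac12b_j^2-b_jV_j(t)\mid O\bigr]\,dt .
\end{equation}
The true drift is $b_j^0(t,y,z)=\E[V_j(t)\mid U_j(t)=y,Z_j=z]$. After a change of time, \eqref{eq:sampler} and \eqref{eq:loss} are the reverse diffusion and score-matching loss of ACEE, taken over all noise levels; see Appendix~\ref{app:diffusion}.

Let $\pre$ be a pre-trained drift, regarded as fixed. The architecture available for fine-tuning is a linear space $\cB$ of drifts with a norm $J(u)\ge\max_j\|u_j\|_\infty$. To \emph{train} on a sample with empirical measure $\wh R$ means to minimize
\begin{equation}\label{eq:train}
\wh R\,\ell(b)+\lambda J(b-\pre)\quad\text{over } b\in\pre+\cB,
\end{equation}
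to within $\lambda^2$ of the infimum. Training does not depend on the effect to be estimated.

\subsection{Recycling and Confidence Intervals}

Generation $1$ is the drift $\wh b^{(1)}$ trained on the real sample. A \emph{synthetic unit} from generation $k$ is obtained by drawing $W$ uniformly from $W_1,\dots,W_n$ and then drawing $Y$ from \eqref{eq:sampler} with drift $\wh b^{(k)}$. Generation $k+1$ is trained on $N\ge n$ independent synthetic units from generation $k$. The real outcomes are never used again.

Let $\wh\mu_m(w)$ be the mean outcome of generation $m$ at $W=w$, and set
\begin{equation}\label{eq:estimator}
\wh\tau_m=\frac1n\sum_{i=1}^n\bigl\{\wh\mu_m(T_1W_i)-\wh\mu_m(T_0W_i)\bigr\}.
\end{equation}
The case $m=1$ is ACEE without bias correction, trained by \eqref{eq:train}. Approximating each mean by $M$ independent draws adds an error $O_p((nM)^{-1/2})$. We let $M\to\infty$ and omit this error.

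A \emph{replicate} repeats the $m$ rounds with two changes. The first round is trained on $n$ fresh synthetic units from $\wh b^{(1)}$ in place of the real sample, and the average in \eqref{eq:estimator} is taken over an independent bootstrap resample of $W_1,\dots,W_n$. Let $s_L$ be the sample standard deviation of $L\ge2$ independently simulated replicates. The confidence interval is
\begin{equation}\label{eq:ci}
\wh\tau_m\pm t_{L-1,\,1-\delta/2}\,s_L,
\end{equation}
where $t_{L-1,\,1-\delta/2}$ is a Student quantile. The use of a few resamples with a Student quantile follows \citet{lam2022}.

\section{Theoretical Properties}\label{sec:theory}

For bounded drifts $u$ and $v$, define two functions of $O$:
\[
Q(u,v)=\sum_j\int_0^1\E[u_jv_j\mid O]\,dt,\qquad
\cS u=\sum_j\int_0^1\E\bigl[u_j\{V_j(t)-b_j^0\}\mid O\bigr]\,dt .
\]
Then $\ell(b^0+u)-\ell(b^0)=\frac12Q(u,u)-\cS u$. For a design law $\pi$, let $P_\pi$ be the law of $O$ when $W\sim\pi$ and $Y\sim P(\cdot\mid W)$, and put $\|u\|_\pi^2=P_\pi Q(u,u)$. We abbreviate $\langle u,v\rangle=PQ(u,v)$ and $\|u\|=\|u\|_\nu$, and write $\cV$ for the closure of $\cB$ under $\|\cdot\|$. The usual measurability conventions for empirical processes are in force.

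\begin{assumption}[Specification]\label{a:spec}
The drift $\pre$ is bounded, and $b^0-\pre\in\cB$.
\end{assumption}

Assumption~\ref{a:spec} says that fine-tuning can reach the truth. The pre-trained model need not be close to it.

\begin{assumption}[Complexity]\label{a:entropy}
Let $\varpi_j=1+|y|+|y_1|+\dots+|y_{j-1}|$. There are $\gamma\in(0,2)$, $\zeta\ge0$ and $C$ such that, for every $j$, every probability measure $\pi$ and every $\epsilon>0$, the class $\{u_j/\varpi_j^\zeta:J(u)\le1\}$ is covered by $\exp(C\epsilon^{-\gamma})$ balls of radius $\epsilon$ in $L^2(\pi)$. The penalty is $\lambda=n^{-a}$ with $1/2<a<2/(2+\gamma)$.
\end{assumption}

This is a Donsker-type condition. Examples~\ref{ex:nets} and~\ref{ex:acee} verify it for networks and for smoothness classes.

\begin{assumption}[Feature Overlap]\label{a:overlap}
There is $C$ such that $\|u\|_{\nu^d}\le C\|u\|$ for all $u\in\cB$ and $d=0,1$.
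\end{assumption}

Assumption~\ref{a:overlap} is weaker than \emph{ordinary overlap}, by which we mean that both $d\nu^d/d\nu$ exist and are bounded.

Appendix~\ref{app:diffusion} shows that $\cS$ extends to a contraction from $\cV$ into $L_0^2=\{g\in L^2(P):\E[g\mid W]=0\}$. The central object of the paper is the operator
\[
K=\cS\cS^*,\qquad 0\preceq K\preceq I\quad\text{on }L_0^2 .
\]
By Assumption~\ref{a:overlap} and the Riesz theorem, there is $v_1\in\cV$ such that
\begin{equation}\label{eq:riesz}
(P_{\nu^1}-P_{\nu^0})(Y_p\,\cS u)=\langle v_1,u\rangle\quad\text{for all }u\in\cB .
\end{equation}
Define recursively $\varphi_k=\cS v_k$ and $v_{k+1}=\cS^*\varphi_k$, so that $\varphi_k=K^{k-1}\varphi_1$.

\begin{assumption}[Representers]\label{a:riesz}
The drifts $v_1,\dots,v_m$ have versions in $\cB$.
\end{assumption}

This is the counterpart of the smoothness condition on the Riesz representer in penalized plug-in theory \citep{shen1997}. It is automatic when $\cB$ is finite-dimensional. The representers appear only in the analysis and are never computed.

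\begin{theorem}[Asymptotic normality]\label{thm:clt}
Fix $m\ge1$ and let $n/N\to c\in[0,1]$. Under Assumptions~\ref{a:spec}--\ref{a:riesz},
\[
\sqrt n(\wh\tau_m-\tau)\xrightarrow{d}N(0,\sigma_{m,c}^2),\qquad
\sigma_{m,c}^2=\Var\Delta(W)+P\varphi_m^2+c\sum_{k=1}^{m-1}P\varphi_k^2 .
\]
If $c=0$ or $m=1$, then $\wh\tau_m$ is asymptotically linear with influence function $\Delta-\tau+\varphi_m$.
\end{theorem}

Each term of the variance has its own source.
\begin{enumerate}
\item The term $\Var\Delta(W)$ comes from averaging over the observed design.
\item The term $P\varphi_m^2$ is the noise of the real outcomes that survives $m$ rounds. It is nonincreasing in $m$.
\item The sum is the noise of the synthetic samples. It accumulates with $m$, which is the model collapse effect, and it vanishes when $N/n\to\infty$.
\end{enumerate}

\begin{theorem}[Confidence intervals]\label{thm:ci}
Under the conditions of Theorem~\ref{thm:clt}, if $\sigma_{m,c}>0$ and $L\ge2$ is fixed, then the coverage probability of \eqref{eq:ci} tends to $1-\delta$.
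\end{theorem}

We next identify the limit of recycling. If $P$ is perturbed with score $g\in L_0^2$, the true drift moves in the direction
\[
\dot b_j^g(t,y,z)=\partial_y\,\E[g\mid U_j(t)=y,Z_j=z].
\]
The perturbations that the architecture can follow to first order therefore form the tangent space
\[
\cT=\{g\in L_0^2:\dot b^g\in\cV\}.
\]
Write $\Pi_\cT$ for the orthogonal projection onto $\cT$, and $\sigma_m^2=\sigma_{m,0}^2$. Under ordinary overlap, put
\[
\alpha=\frac{d(\nu^1-\nu^0)}{d\nu},\qquad
\varphi_0=\alpha(W)\{Y_p-\mu(W)\},\qquad
\sigma_0^2=\Var\Delta(W)+P\varphi_0^2 .
\]
For the ATE, $\alpha$ is the signed inverse propensity weight, and $\sigma_0^2$ is the variance of the doubly robust estimator with both nuisance functions known \citep{hahn1998}.

\begin{theorem}[Efficiency through recycling]\label{thm:eff}
Suppose that Assumptions~\ref{a:spec}--\ref{a:riesz} hold for every $m$.
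\begin{enumerate}
\item[(i)] The sequence $\sigma_1^2,\sigma_2^2,\dots$ is constant if $\varphi_1\in\cT$, and is strictly decreasing otherwise. Its limit is $\sigma_\infty^2=\Var\Delta(W)+P(\Pi_\cT\varphi_1)^2$.
\item[(ii)] Under ordinary overlap, $\varphi_m=K^m\varphi_0$ and
\[
\sigma_0^2\ge\sigma_1^2\ge\sigma_2^2\ge\cdots\longrightarrow\sigma_\infty^2 .
\]
Moreover, $\sigma_\infty^2$ is the semiparametric efficiency bound for $\tau$ when the design law is unrestricted and the conditional law has tangent space $\cT$. If $N/n\to\infty$, then $\wh\tau_{m_n}$ attains this bound for some sequence $m_n\to\infty$.
\end{enumerate}
\end{theorem}

Synthetic data contain no new observations. The gain arises because the fitted drift is generally not the true drift of the distribution that it generates. A single fit leaves this consistency requirement unused, and recycling imposes it.

For architectures built on transferred embeddings, $\cT$ is the tangent space of an explicit model. Partition $[0,1]$ into finitely many intervals $I_l$ of positive length. Suppose that, for $t\in I_l$, node $j$ sees $z$ only through a frozen embedding $h_{jl}(z)$. Dependence on $l$ is natural, since the hidden features of a pre-trained network vary with the noise level.

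\begin{proposition}[Embeddings and DAGs]\label{prop:embed}
Suppose that Assumption~\ref{a:spec} holds, that $\pre$ has the form just described, and that $\cV$ consists of all square-integrable drifts of that form. Let $H_j$ be a function of $Z_j$ that generates the intersection over $l$ of the $P$-completed $\sigma$-fields of $h_{jl}(Z_j)$. Then $Y_j\perp Z_j\mid H_j$ for every $j$, and
\[
\cT=\Bigl\{\textstyle\sum_jg_j(Y_j,H_j):\ g_j\in L^2(P),\ \E[g_j\mid H_j]=0\Bigr\},
\]
which is the tangent space of the conditional law under these independences. If there is only one interval, then $K=\Pi_\cT$.
\end{proposition}

Recycling thus achieves the precision of an analyst who knows the representation common to all noise levels, although that representation is never computed. With one interval and $h_{j1}$ selecting the parents of $Y_j$, the first generation already exploits all missing edges into the post-treatment variables optimally; see \citet{rotnitzky2020} for efficiency in graphical models.

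Finally, we vary the loss and the sampler. Let $s\in[0,\infty)$ be the time of the forward Ornstein--Uhlenbeck process, and let $\theta(x,s)$ be a score model. In practice the score-matching loss is often weighted by a function $\omega(s)$. Samples are drawn by running
\begin{equation}\label{eq:family}
d\widetilde X=\Bigl\{\frac{\widetilde X}2+\frac{1+\eta(s)^2}2\,\theta(\widetilde X,s)\Bigr\}\,|ds|+\eta(s)\,dB
\end{equation}
from a standard normal start down to $s=0$. Every noise level $\eta$ is exact for the true score, and $\eta\equiv0$ is the probability-flow sampler. Our procedure has $\eta\equiv1$ and constant $\omega$, which is the likelihood weight.

\begin{theorem}[Uniqueness of the loss and sampler]\label{thm:unique}
Let $\omega>0$ and $\eta\ge0$ be continuous on $[0,\infty)$. Unless $\eta\equiv1$ and $\omega$ is constant, there exist $k\in\{1,2\}$, $\kappa>1$ and a correctly specified one-parameter score model for $Y\sim N(0,1)$ with the following property. With no penalty and unlimited synthetic data, the generation-$m$ estimator of $\E Y^k$ has asymptotic variance $\kappa^{2m}\Var(Y^k)$ for every $m\ge1$. If $\eta\equiv0$ and $\omega$ is constant, $\kappa$ can be made arbitrarily large.
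\end{theorem}

In these examples the first generation is already worse than the sample moment, and recycling amplifies the error even without any synthetic sampling noise.

\section{Examples}\label{sec:examples}

\begin{example}[Neural networks]\label{ex:nets}
Suppose that only a last layer with finitely many bounded features is fine-tuned, and that their Gram matrix under $\langle\cdot,\cdot\rangle$ is nonsingular. Then Assumptions~\ref{a:entropy}--\ref{a:riesz} hold for all $m$, all maps $T_0,T_1$ and all $a\in(1/2,1)$. Correct specification alone gives root-$n$ intervals for ATEs, ITEs and total effects of continuous treatments.

Hidden layers may also be trained. Fix a deep ReLU architecture with output clipped to $[-1,1]$. Let $\cB$ consist of signed mixtures of such networks over all their weights, and let $J$ be the least total variation of the mixing measures, summed over nodes. This is an arbitrarily wide network with an $\ell_1$ penalty on its last layer. The component networks form a VC-subgraph class \citep{anthony1999}. The entropy condition therefore holds with some $\gamma<2$ in every input dimension \citep[Corollary 2.6.12]{vdv1996}.
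\end{example}

\begin{example}[The conditional density model of ACEE]\label{ex:acee}
Let $p=1$ and $h(w)\in[0,1]^{d_h}$. As in \citet{chen2025}, after scaling, let the density of $Y$ given $w$ be $f(y,h(w))$ times the standard normal density, with $f$ bounded away from zero. Put $r=\lfloor d_h/2\rfloor+2$, and suppose that $f$ and its derivatives up to order $2r+2$ are bounded and continuous. Suppose also that the laws of $h(T_1W)$ and $h(T_0W)$ have bounded densities with respect to the law of $h(W)$, with difference $\bar\alpha\in C^r$. Let $\cB$ consist of the functions of $(t,y,h)$ with finite $C^r$ norm $J$, and let $\pre\in\cB$.

Then all four assumptions hold, for $a$ close enough to $1/2$, and
\[
\sqrt n(\wh\tau_1-\tau)\xrightarrow{d}N\bigl(0,\ \Var\Delta(W)+\E[\bar\alpha(h(W))^2\Var(Y\mid W)]\bigr).
\]
Under these smoothness and overlap conditions, the nonparametric error bound is replaced by a root-$n$ limit law. Overlap in the raw covariates is not needed.
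\end{example}

\begin{example}[A strict gain from recycling]\label{ex:gain}
Let $D$ be a fair binary variable. Given $D$, let the binary covariates $X_1,X_2$ be independent, each equal to $D$ with probability $0.95$. Let $Y\mid W\sim N(\tau D,1)$, and let $\pre=0$. The drifts in $\cB$ are arbitrary functions of $(D,X_1)$ for $t\le1/2$ and of $(D,X_2)$ for $t>1/2$. Each range of noise levels thus carries a different irrelevant feature. For the ATE,
\[
\sigma_m^2=4+2\cdot4^{-m}\Bigl(\frac1{0.05\times0.95}-4\Bigr),\qquad m\ge1 .
\]
Table~\ref{tab} shows that recycling removes about two thirds of the variance when synthetic data are abundant, whereas it is harmful when $N=n$.
\end{example}

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccc}
\hline
Generation $m$ & 1 & 2 & 3 & 5 & 10\\
\hline
$c=0$    & 12.53 & 6.13  & 4.53  & 4.03  & 4.00\\
$c=0.01$ & 12.53 & 6.26  & 4.72  & 4.31  & 4.47\\
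$c=1$    & 12.53 & 18.66 & 23.19 & 31.36 & 51.37\\
\hline
\end{tabular}
\caption{Asymptotic variances $\sigma_{m,c}^2$ in Example~\ref{ex:gain}, evaluated from Theorem~\ref{thm:clt}. The efficiency bound is $4$.}\label{tab}
\end{table}

\section{Discussion}\label{sec:discussion}

Diffusion-generated data support root-$n$ causal inference without a bias correction, and recycling them makes the inference efficient. Any gain over the doubly robust estimator comes from the restrictions of the architecture and depends on their truth. Under ordinary overlap and the alternatives $(1+g/\sqrt n)P$ with bounded $g\in L_0^2$, Le Cam's third lemma shows that $\sqrt n(\wh\tau_m-\tau)$ has asymptotic bias $P\{(\varphi_m-\varphi_0)g\}$. This bias vanishes for $g\in\cT$ but need not vanish otherwise.

Several matters are not settled here. We analyze norm-penalized training near a global optimum, rather than the sparsity-constrained networks of the original ACEE analysis, and we treat the sampler in continuous time. The drifts are bounded, the transferred embeddings are taken to be sufficient, and the error from estimating confounder proxies is not covered. Choosing the number of rounds from the data also remains open.

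\appendix

\section{Conditional Diffusion Models}\label{app:diffusion}

\paragraph{Change of time.}
With $t=e^{-s}$, the process $U_j(t)/\sqrt t$ in \eqref{eq:bridge} is the forward Ornstein--Uhlenbeck process started at $Y_j$. A score $\theta$ corresponds to the drift $b(t,y)=\{x+\theta(x,s)\}/\sqrt t$ at $x=y/\sqrt t$. It\^o's formula turns \eqref{eq:family} with $\eta\equiv1$ into \eqref{eq:sampler}. Since $|ds|=dt/t$, the unweighted score-matching loss becomes $2\ell(b)$ after removing a term that does not involve $b$.

\paragraph{Notation.}
Put $F=1+\sum_j|Y_j|$. Let $P_{\pi,u}$ be the law of $O$ generated from $W\sim\pi$ with drift $b^0+u$. By \eqref{eq:sampler}, $F$ has Gaussian tails under $P_{\pi,u}$, uniformly over $\pi$ and over uniformly bounded $u$. Given $O$, we have $V_j(t)\sim N(Y_j,t/(1-t))$. Hence
\begin{equation}\label{eq:Vmoment}
\int_0^1\E\bigl[|V_j(t)-b_j^0|^{q'}\mid O\bigr]dt\le C_{q'}F^{q'}\quad(1\le q'<2),
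\qquad |\cS u|\le C\|u\|_\infty F .
\end{equation}

\paragraph{The path likelihood.}
Let $O\sim P_\pi$ and define the paths by \eqref{eq:bridge}. Given $O$, they satisfy the bridge equations $dU_j=V_j\,dt+d\widetilde B_j$ for Brownian motions $\widetilde B_j$. Now consider the filtration that reveals $W$ and then the paths $U_1,\dots,U_p$, one after another. At time $t\in(0,1)$ of path $j$, the conditional law of $Y_j$ is proportional to
\begin{equation}\label{eq:posterior}
\exp\Bigl\{\frac{yy'-ty'^2/2}{1-t}\Bigr\}\,P(Y_j\in dy'\mid Z_j=z),\qquad (y,z)=(U_j(t),Z_j).
\end{equation}
The conditional mean of $V_j(t)$ is therefore $b_j^0$. By L\'evy's characterization, $dB_j=dU_j-b_j^0\,dt$ are Brownian increments in this filtration. This is the construction of \citet{follmer1985}, and it shows that $P_{\pi,0}=P_\pi$. Set
\[
M_u=\sum_j\int_0^1u_j\,dB_j,\qquad A_u=\sum_j\int_0^1u_j^2\,dt,\qquad \Lambda_u=\exp(M_u-A_u/2).
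\]
For bounded $u$, the relation $dB_j=(V_j-b_j^0)\,dt+d\widetilde B_j$ and Girsanov's theorem give
\begin{equation}\label{eq:key}
\E[M_u\mid O]=\cS u,\qquad \E[A_u\mid O]=Q(u,u),\qquad \E[\Lambda_u\mid O]=\frac{dP_{\pi,u}}{dP_\pi}.
\end{equation}
Thus $\cS u$ is both the negative derivative of the training loss and the derivative of the generated log-density. The martingale property and the It\^o isometry yield
\begin{equation}\label{eq:contraction}
\E[\cS u\mid W]=0,\qquad P_\pi(\cS u)^2\le\E M_u^2=\|u\|_\pi^2 .
\end{equation}

\paragraph{The adjoint.}
Let $g\in L_0^2$. By \eqref{eq:posterior}, the function $\E[g\mid U_j(t)=y,Z_j=z]$ is smooth in $(t,y)$ for $0<t<1$. Its $y$-derivative is the conditional covariance of $g$ and $Y_j$ divided by $1-t$, which is also the derivative of $b_j^0$ along the score $g$. Along path $j$, this conditional expectation is a square-integrable martingale that runs from $\E[g\mid Z_j]$ to $\E[g\mid Z_{j+1}]$. Applying It\^o's formula and summing over $j$ gives $g=M_{\dot b^g}$. Consequently $P(g\,\cS u)=\E[gM_u]=\langle\dot b^g,u\rangle$, and
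\begin{equation}\label{eq:adjoint}
\|\dot b^g\|^2=Pg^2,\qquad \cS^*g=\Pi_\cV\dot b^g,\qquad P(gKg)=\|\Pi_\cV\dot b^g\|^2 .
\end{equation}
Since $0\preceq K\preceq I$, it follows that
\begin{equation}\label{eq:fixed}
Kg=g\iff P(gKg)=Pg^2\iff g\in\cT .
\end{equation}

\section{Technical Proofs}

Let $\nu_n$ and $\nu_n^d$ be the empirical laws of $W_i$ and $T_dW_i$. Call a sequence of random elements $u$ of $\cB$ \emph{good} if $J(u)=O_p(1)$ and $\|u\|^2=O_p(\lambda)$. The lemmas used below are proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Write $\wh u_k=\wh b^{(k)}-b^0$ and $R_k=P_{\nu_n,\wh u_k}$. Let $\wh R_0$ be the empirical measure of the real sample. For $k\ge1$, let $\wh R_k$ be that of the $N$ synthetic units drawn from $R_k$. By Lemma~\ref{lem:train} and induction, every $\wh u_k$ with $k\le m$ is good, and
\begin{equation}\label{eq:step1}
\langle\wh u_k,v_i\rangle=\wh R_{k-1}\varphi_i+O_p(\lambda),\qquad i\le m .
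\end{equation}

Let $(\pi,\pi_n)$ be one of the pairs $(\nu,\nu_n)$, $(\nu^0,\nu_n^0)$, $(\nu^1,\nu_n^1)$. If $u$ is good, then $\|u\|_\pi^2=O_p(\lambda)$ by Assumption~\ref{a:overlap}, and so $\|u\|_{\pi_n}^2=O_p(\lambda)$ by Lemma~\ref{lem:max}. For any fixed $g$ with $|g|\le CF$, Lemma~\ref{lem:sample}(b) followed by Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:step2}
P_{\pi_n,u}\,g=P_{\pi_n}g+P_\pi(g\,\cS u)+O_p(\lambda\log n).
\end{equation}
Taking $g=Y_p$ and $\pi=\nu^0,\nu^1$, we obtain from \eqref{eq:riesz} that
\[
\wh\tau_m=\nu_n\Delta+\langle\wh u_m,v_1\rangle+O_p(\lambda\log n).
\]
Next take $g=\varphi_i$ and $\pi=\nu$. This is allowed by \eqref{eq:Vmoment} and Assumption~\ref{a:riesz}, and $P_{\nu_n}\varphi_i=0$ by \eqref{eq:contraction}. Hence
\[
R_k\varphi_i=\langle\wh u_k,v_{i+1}\rangle+O_p(\lambda\log n).
\]
Combining this with \eqref{eq:step1}, for $2\le k\le m$ and $i<m$,
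\[
\langle\wh u_k,v_i\rangle=(\wh R_{k-1}-R_{k-1})\varphi_i+\langle\wh u_{k-1},v_{i+1}\rangle+O_p(\lambda\log n).
\]
Iterate from $(k,i)=(m,1)$, and finish with \eqref{eq:step1} at $(k,i)=(1,m)$. Since $\lambda\log n=o(n^{-1/2})$,
\begin{equation}\label{eq:expansion}
\wh\tau_m=\nu_n\Delta+\wh R_0\varphi_m+\sum_{k=1}^{m-1}(\wh R_k-R_k)\varphi_{m-k}+o_p(n^{-1/2}).
\end{equation}

The first two terms form an i.i.d.\ average with mean $\tau$. Its summands have variance $\Var\Delta(W)+P\varphi_m^2$, because $\E[\varphi_m\mid W]=0$. Given all earlier draws, the $k$th term of the sum is a centered average of $N$ i.i.d.\ variables. Lemma~\ref{lem:sample}(a) and the law of large numbers give $R_k\varphi_i\to0$ and $R_k\varphi_i^2\to P\varphi_i^2$ in probability, while $R_k|\varphi_i|^3=O_p(1)$. By Lyapunov's theorem, the conditional characteristic function of $\sqrt n(\wh R_k-R_k)\varphi_i$ converges in probability to that of $N(0,cP\varphi_i^2)$. Conditioning successively shows that the terms in \eqref{eq:expansion} have independent normal limits, which proves the theorem.
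\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Mark the quantities of one replicate by a star. Its first training sample consists of $n$ draws from $R_1$, so Lemma~\ref{lem:train} applies to every round. Let $\wh\Delta^*=\wh\mu_m^*\circ T_1-\wh\mu_m^*\circ T_0$. The derivation of \eqref{eq:expansion} applies without change to $\nu_n\wh\Delta^*$.

Lemma~\ref{lem:sample}(a), applied to point-mass designs, gives
\[
\nu_n(\wh\Delta^*-\Delta)^2\le O_p(1)\sum_{d=0}^1\|\wh u_m^*\|_{\nu_n^d}^2=o_p(1).
\]
The resampled design $\nu_n^*$ is independent of $\wh\Delta^*$ given the data. Chebyshev's inequality therefore gives $(\nu_n^*-\nu_n)(\wh\Delta^*-\Delta)=o_p(n^{-1/2})$. Hence
\begin{align*}
\wh\tau_m^*-(\nu_n\Delta+R_1\varphi_m)
&=(\nu_n^*-\nu_n)\Delta+(\wh R_0^*-R_1)\varphi_m\\
&\quad+\sum_{k=1}^{m-1}(\wh R_k^*-R_k^*)\varphi_{m-k}+o_p(n^{-1/2}).
\end{align*}
The centering on the left is the same for all replicates. By the conditioning argument of the previous proof, the $L$ centered replicates and $\wh\tau_m-\tau$, each multiplied by $\sqrt n$, converge jointly to $L+1$ independent $N(0,\sigma_{m,c}^2)$ variables. The statistic $s_L$ does not depend on the centering. Thus $(\wh\tau_m-\tau)/s_L$ converges to Student's law with $L-1$ degrees of freedom.
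\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $\varsigma$ be the spectral measure of $\varphi_1$ for $K$, so that $P\varphi_m^2=\int_{[0,1]}x^{2m-2}\,d\varsigma(x)$. It has no atom at $0$, because the range of $\cS$ is orthogonal to $\ker\cS^*=\ker K$. By \eqref{eq:fixed}, $\varsigma$ is concentrated at $1$ exactly when $\varphi_1\in\cT$. Otherwise it charges $(0,1)$, and the sequence is strictly decreasing. The spectral theorem also gives $\varphi_m\to\Pi_\cT\varphi_1$ in $L^2(P)$. This proves (i).

Under ordinary overlap, the left side of \eqref{eq:riesz} equals $P(\alpha Y_p\,\cS u)$, which is $P(\varphi_0\,\cS u)$ by \eqref{eq:contraction}. Hence $v_1=\cS^*\varphi_0$ and $\varphi_1=K\varphi_0$. It follows that $\sigma_1\le\sigma_0$ and $\Pi_\cT\varphi_1=\Pi_\cT\varphi_0$. The nonparametric influence function of $\tau$ is $\Delta-\tau+\varphi_0$. Its projection onto the sum of $\cT$ and the centered functions of $W$ is $\Delta-\tau+\Pi_\cT\varphi_0$. This is the efficient influence function \citep[Section 3.3]{bickel1993}, and its variance is $\sigma_\infty^2$. When $c=0$, the remainder in the linear expansion of $\wh\tau_m$ is $o_p(n^{-1/2})$ for each fixed $m$. It remains so along some sequence $m_n\to\infty$ by a diagonal argument, and $\varphi_{m_n}\to\Pi_\cT\varphi_0$ completes the proof.
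\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Fix $j$, $l$ and $t\in I_l\cap(0,1)$. By \eqref{eq:posterior}, $b_j^0(t,\cdot,z)$ determines the logarithmic derivative of the density of $U_j(t)$ given $Z_j=z$, and hence that density. Dividing its Fourier transform by that of the Gaussian noise recovers the law of $Y_j$ given $z$. This law is therefore a measurable function of $h_{jl}(Z_j)$ for every $l$. So it is almost surely a function of $H_j$.

For $g\in L_0^2$, write $g=\sum_jg_j$ with $g_j=\E[g\mid Z_{j+1}]-\E[g\mid Z_j]$. Then $\dot b_j^g=\partial_y\E[g_j\mid U_j(t)=y,Z_j=z]$. Suppose that $g\in\cT$. By Fubini's theorem, for some $t\in I_l\cap(0,1)$, the function $\dot b_j^g(t,\cdot,Z_j)$ is almost surely determined by $h_{jl}(Z_j)$. The same is then true of $\E[g_j\mid U_j(t)=\cdot\,,Z_j]$, since the condition $\E[g_j\mid Z_j]=0$ fixes the constant of integration. Multiplying by the conditional density of $U_j(t)$ and deconvolving as before recovers the signed measure $g_j(y,Z_j)P(Y_j\in dy\mid Z_j)$. This holds for every $l$, so the measure is a function of $H_j$, and $g_j$ is a function of $(Y_j,H_j)$.

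Conversely, if each $g_j$ has that form, then $\dot b_j^g$ depends only on $(t,y,H_j)$, so $g\in\cT$. These sums form the tangent space of the conditional independence model because its kernels vary freely and separately.

If there is one interval, the $j$th summand of $\cS u$ is a function of $(Y_j,H_j)$ with mean zero given $Z_j$. Hence the range of $K$ lies in $\cT$, on which $K$ is the identity. As $K$ is self-adjoint, $K=\Pi_\cT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
For $k\in\{1,2\}$, consider the model $\theta(x,s)=-x+\vartheta\psi(s)x^{k-1}$, where $\vartheta\in\mathbb R$ and $\psi$ is bounded, nonzero and supported on $[0,T]$. The truth is $\vartheta=0$. Let $e$ be the $k$th moment of the training distribution minus that of $N(0,1)$, and put
\[
f_k(s)=\exp(-ks/2),\qquad
c_k(s)=\frac k2\{1+\eta(s)^2\}\exp\Bigl(-\frac k2\int_0^s\eta^2\Bigr).
\]
At forward time $s$, the error in the $k$th moment is $ef_k(s)$. By Gaussian integration by parts, the loss is $\int\omega\,\E[\theta^2+2\partial_x\theta]\,ds$ up to a term free of $\vartheta$. Its minimizer is
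\[
\vartheta=e\,\frac{\int\omega f_k\psi}{\int\omega\psi^2}+O(e^2).
\]
The sampler has drift $-\eta^2x/2+(1+\eta^2)\vartheta\psi x^{k-1}/2$ and is standard normal at time $T$. Solving the linear differential equation for its $k$th moment shows that the output has moment error $\vartheta\int c_k\psi+O(\vartheta^2)$. One round therefore maps $e$ to $\kappa e+O(e^2)$, where
\[
\kappa=\frac{(\int c_k\psi)(\int\omega f_k\psi)}{\int\omega\psi^2}.
\]
The delta method gives asymptotic variance $\kappa^{2m}\Var(Y^k)$ after $m$ rounds.

It remains to choose $\psi$. Let $\|\cdot\|_T$ be the norm of $L^2([0,T],\omega\,ds)$, and put $a_k=c_k/\omega$. Taking $\psi=a_k/\|a_k\|_T+f_k/\|f_k\|_T$ on $[0,T]$ gives
\[
\kappa=\frac12\Bigl(\int_0^Tc_kf_k\,ds+\|a_k\|_T\|f_k\|_T\Bigr).
\]
Direct integration shows that $\int_0^\infty c_kf_k=1$. By the Cauchy--Schwarz inequality, the limit of $\kappa$ as $T\to\infty$ exceeds $1$, and may be infinite, unless $c_k\propto\omega f_k$. If this proportionality holds for both $k=1$ and $k=2$, taking the ratio gives $\int_0^s\eta^2=s$. Then $\eta\equiv1$, and $\omega$ is constant. Finally, if $\eta\equiv0$ and $\omega$ is constant, then $a_1$ is constant and $\|a_1\|_T\to\infty$.
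\end{proof}

\begin{proof}[Proof of Example~\ref{ex:acee}]
By \eqref{eq:posterior}, $b^0=\partial_y\log\E f(y+\sqrt{1-t}\,\xi,h)$ with $\xi\sim N(0,1)$. By the heat equation, each $t$-derivative costs two $y$-derivatives. Thus $b^0$ and $\partial_yb^0$ belong to $\cB$.

After division by $(1+|y|)^\zeta$, the unit ball is bounded by $\epsilon$ outside $|y|\le\epsilon^{-1/\zeta}$. Covering it on each unit strip inside this range \citep[Theorem 2.7.1]{vdv1996} gives the exponent $\gamma=1/\zeta+(d_h+2)/r$. This is below $2$ for large $\zeta$. Assumption~\ref{a:overlap} holds because $\E[Q(u,u)\mid W]$ is a function of $h(W)$.

Put $g=\bar\alpha(h(W))\{Y-\mu(W)\}$. The left side of \eqref{eq:riesz} is $P(g\,\cS u)$, and $\dot b^g=\bar\alpha\{1+(1-t)\partial_yb^0\}\in\cB$. By \eqref{eq:adjoint} and \eqref{eq:fixed}, $v_k=\dot b^g$ and $\varphi_k=g$ for all $k\ge1$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:gain}]
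Here $b^0=\tau D$. Put $\varepsilon=Y-\tau D$. For $u\in\cB$ we have $\cS u=\varepsilon\int_0^1u\,dt$, and for $g=q(W)\varepsilon$ we have $\dot b^g=q(w)$. By \eqref{eq:adjoint},
\[
K\{q(W)\varepsilon\}=\tfrac12\bigl(\E[q\mid D,X_1]+\E[q\mid D,X_2]\bigr)\varepsilon .
\]
Let $\bar\alpha=\E[\alpha\mid D]$ and $\alpha_l=\E[\alpha\mid D,X_l]$. Conditional independence of $X_1$ and $X_2$ gives
\[
\varphi_m=\bigl\{\bar\alpha+2^{-m}(\alpha_1-\bar\alpha)+2^{-m}(\alpha_2-\bar\alpha)\bigr\}\varepsilon,
\]
and the three terms are orthogonal. The claim follows from $\E\bar\alpha^2=4$, $\E\alpha_l^2=1/(0.05\times0.95)$ and $\Var\Delta(W)=0$.
\end{proof}

\section{Technical Lemmas}\label{app:lemmas}

Assumptions~\ref{a:spec} and~\ref{a:entropy} hold throughout this section. The first lemma shows that sampling is linear in the drift error up to a second-order remainder. It needs no smoothness of the fitted drift.

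\begin{lemma}[Sampling]\label{lem:sample}
Let $\pi$ be any design law and let $\|u\|_\infty\le\rho$.
\begin{enumerate}
\item[(a)] $\chi^2(P_{\pi,u}\,\|\,P_\pi)\le2\exp(2p\rho^2)\,\|u\|_\pi^2$.
\item[(b)] If $|g|\le F$ and $n\ge3$, then
$|P_{\pi,u}\,g-P_\pi g-P_\pi(g\,\cS u)|\le\|u\|_\pi^2\log n+C_\rho/n$.
\item[(c)] For every law $R$ with $RF<\infty$,
$R\{\tfrac12Q(u,u)-\cS u\}\ge\tfrac14RQ(u,u)-2\chi^2(R\,\|\,P_\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Lambda$ and $A$ denote the running versions of $\Lambda_u$ and $A_u$. Since $A\le p\rho^2$, the process $\Lambda$ has moments of all orders. By It\^o's formula, the finite-variation part of $(\Lambda-1)^2\exp(-2A)$ has differential
\[
\exp(-2A)\{\Lambda^2-2(\Lambda-1)^2\}\,dA\le2\,dA .
\]
Hence $\E(\Lambda_u-1)^2\le2\exp(2p\rho^2)\,\E A_u$. Now apply \eqref{eq:key} and Jensen's inequality.

(b) By \eqref{eq:key}, the remainder is $\E[g\,\Xi]$, where
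\[
\Xi=\Lambda_u-1-M_u=(\Lambda_u-1-\log\Lambda_u)-A_u/2 .
\]
The term in parentheses is nonnegative and has mean $\E A_u/2$. Therefore $\E|\Xi|\le\E A_u=\|u\|_\pi^2$, and the event $F\le\log n$ contributes at most $\|u\|_\pi^2\log n$. On its complement, use the Cauchy--Schwarz inequality, the bound $\E\Xi^2\le C_\rho$, and the Gaussian tails of $F$.

(c) Put $G=\frac12\cS u-\frac18Q(u,u)=\E[\log\Lambda_{u/2}\mid O]$. Jensen's inequality gives $P_\pi\exp(G)\le1$. The variational inequality for relative entropy then gives $RG\le\mathrm{KL}(R\,\|\,P_\pi)\le\chi^2(R\,\|\,P_\pi)$. Rearranging proves (c).
\end{proof}

\begin{lemma}[Empirical processes]\label{lem:max}
Fix $\rho<\infty$ and $g$ with $|g|\le F$. Let $R=P_{\pi,\tilde u}$ with $\|\tilde u\|_\infty\le\rho$, and let $\wh R$ be the empirical measure of $N\ge n$ independent draws from $R$. Define
\[
\mathcal H=\bigl\{Q(u,v),\ g\,\cS u:\ J(u)\le\rho,\ J(v)\le\rho,\ RQ(u,u)\le\rho\lambda\bigr\}.
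\]
Then $\E\sup_{h\in\mathcal H}|(\wh R-R)h|=o(\lambda)$, uniformly in $\pi$, $\tilde u$ and $N$. If $R=P_\pi$, the same bound holds with $\wh R$ replaced by $P_{\pi_n}$, where $\pi_n$ is the empirical law of $n$ draws from $\pi$.
\end{lemma}

\begin{proof}
We use the following consequence of \citet[Theorem 5.2]{cck2014}. Suppose that a class has envelope $\bar F$ and that, for every finitely supported probability measure $\pi'$ and every $\epsilon\in(0,1]$, it is covered by $\exp(C\epsilon^{-\gamma'})$ balls of radius $\epsilon\|\bar F\|_{L^2(\pi')}$ in $L^2(\pi')$, where $\gamma'<2$. If $\sup_hRh^2\le\sigma^2\le1\le R\bar F^2\le C$, then
\begin{equation}\label{eq:cck}
\E\sup_h|(\wh R-R)h|\le C'\Bigl\{\frac{\sigma^{1-\gamma'/2}}{\sqrt N}+\frac{\sigma^{-\gamma'}}N\bigl(\E\max_{i\le N}\bar F(O_i)^2\bigr)^{1/2}\Bigr\}.
\end{equation}

Take $q>2$ with $\gamma'=\gamma q/2<2$. For $u$ and $v$ bounded by $2\rho$, H\"older's inequality and \eqref{eq:Vmoment} give
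\begin{equation}\label{eq:holder}
|Q(u,v)|+|g\,\cS u|\le CF^2Q(u,u)^{1/q}.
\end{equation}
All moments of $F$ are uniformly bounded, so H\"older's inequality gives $Rh^2\le C\lambda^{2/q}$ on $\mathcal H$.

For the entropy, take $\bar F=CF^{\zeta+2}$. Given $\pi'$, let $\pi''$ be the probability measure proportional to $\bar F^2\pi'$. By Jensen's inequality, the $L^2(\pi')$ norm of the right side of \eqref{eq:holder} is at most
\[
C\|\bar F\|_{L^2(\pi')}\bigl[\pi''\{Q(u,u)/F^{2\zeta}\}\bigr]^{1/q}.
\]
Moreover, $\pi''\{Q(u,u)/F^{2\zeta}\}=\sum_j\int(u_j/\varpi_j^\zeta)^2\,d\pi_j$ for measures $\pi_j$ that do not depend on $u$. Their masses are bounded, because $\E[\varpi_j^{2\zeta}\mid O]\le CF^{2\zeta}$. Apply these bounds to differences of drifts, using the linearity of $\cS$ and the bilinearity and symmetry of $Q$. Assumption~\ref{a:entropy} then gives the required covering bound with exponent $\gamma'$.

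Insert $\sigma=C\lambda^{1/q}$ in \eqref{eq:cck}, and use the Gaussian tails of $F$ and $N\ge n$. After division by $\lambda$, the bound is at most a constant times
\[
\frac{\lambda^{1/q-1/2}}{(n\lambda^{1+\gamma/2})^{1/2}}+\frac{(\log n)^{1+\zeta/2}}{n\lambda^{1+\gamma/2}}.
\]
Since $n\lambda^{1+\gamma/2}$ is a positive power of $n$, this tends to zero when $q$ is close enough to $2$. The last assertion follows from Jensen's inequality, because $P_{\pi_n}h=\E[\wh Rh\mid W_1,\dots,W_n]$ when $N=n$ and $R=P_\pi$.
\end{proof}

\begin{lemma}[Training]\label{lem:train}
Let $R=P$, or let $R=P_{\nu_n,\tilde u}$ with $\tilde u$ good. Let $b^0+\wh u$ be trained on at least $n$ conditionally independent draws from $R$, with empirical measure $\wh R$. Then $\wh u$ is good, and for every fixed $v\in\cB$,
\[
\langle\wh u,v\rangle=\wh R\,\cS v+O_p(\lambda).
\]
\end{lemma}

\begin{proof}
Put $\bar P=P$ in the first case and $\bar P=P_{\nu_n}$ in the second. By Lemmas~\ref{lem:sample}(a) and~\ref{lem:max}, $\chi^2:=\chi^2(R\,\|\,\bar P)=O_p(\lambda)$. In the second case, we apply Lemma~\ref{lem:max} to $\wh R-R$ conditionally on the earlier draws, on events where $J(\tilde u)$ is bounded.

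With $u^0=b^0-\pre$, the training objective relative to its value at the truth is the convex function
\[
G(u)=\wh R\{\tfrac12Q(u,u)-\cS u\}+\lambda\{J(u^0+u)-J(u^0)\}.
\]
It satisfies $G(0)=0$ and $G(\wh u)\le\lambda^2$. Fix $\rho$. On the set where $\frac14RQ(u,u)+\lambda J(u)=\rho\lambda$, Lemmas~\ref{lem:sample}(c) and~\ref{lem:max} give, uniformly in $u$,
\[
G(u)\ge\rho\lambda-2\chi^2-2\lambda J(u^0)-o_p(\lambda).
\]
For large $\rho$, this exceeds $\lambda$ with limiting probability arbitrarily close to one. By convexity along rays from $0$, the same then holds wherever $\frac14RQ(u,u)+\lambda J(u)\ge\rho\lambda$. Hence $J(\wh u)=O_p(1)$ and $RQ(\wh u,\wh u)=O_p(\lambda)$.

For any $v\in\cB$ we have $Q(\wh u,v)^2\le pJ(v)^2Q(\wh u,\wh u)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:transfer}
|(R-\bar P)Q(\wh u,v)|\le J(v)\bigl\{p\,\chi^2\,\bar PQ(\wh u,\wh u)\bigr\}^{1/2}.
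\end{equation}
Taking $v=\wh u$ and solving the resulting quadratic inequality yields $\bar PQ(\wh u,\wh u)=O_p(\lambda)$. To pass from $\bar P$ to $P$, suppose that some $u$ has $J(u)\le\rho$ and $\bar PQ(u,u)\le\rho\lambda$, but $\|u\|^2>2\rho\lambda$. Shrink $u$ until $\|u\|^2=2\rho\lambda$. Then $(P-\bar P)Q(u,u)\ge\rho\lambda$, and by Lemma~\ref{lem:max} such a $u$ exists with probability tending to zero. Thus $\wh u$ is good.

Finally, fix $v\in\cB$. Expanding the two inequalities $G(\wh u\pm\lambda v)\ge G(\wh u)-\lambda^2$ gives
\[
|\wh RQ(\wh u,v)-\wh R\,\cS v|\le\lambda\{1+J(v)+pJ(v)^2/2\}.
\]
By Lemma~\ref{lem:max}, both $(\wh R-R)Q(\wh u,v)$ and $(\bar P-P)Q(\wh u,v)$ are $o_p(\lambda)$. By \eqref{eq:transfer}, $(R-\bar P)Q(\wh u,v)=O_p(\lambda)$. Therefore $\wh RQ(\wh u,v)=\langle\wh u,v\rangle+O_p(\lambda)$, which proves the lemma.
\end{proof}

\end{document}
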